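\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,listings,times,hyperref}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\var}[1]{\textnormal{\texttt{#1}}}
\newcommand{\alloc}{\var{allocate}}
\newcommand{\myfree}{\var{free}}
\newcommand{\head}{\var{head}}
\newcommand{\tail}{\var{tail}}

\title{Deterministic Constant-Time Allocation with Nearly Optimal Slack\\
from CAS and Fetch-and-Increment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many of its $m$ fixed-size blocks a concurrent allocator must hold
back in order to run in constant worst-case time on $p$ asynchronous processes.
We call this number the \emph{slack}. Blelloch and Wei achieved slack
$\Theta(p^2)$ using CAS. We give a deterministic allocator with slack
$O(p\log^* p)$ using CAS and fetch-and-increment. It keeps $O(m+p\log^2 p)$
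words of metadata, including precomputed tables, and assumes that its counters
do not overflow. We also prove that every deterministic constant-time allocator
that can hand out at least $p/2$ blocks has slack $\Omega(p)$. This holds with
unlimited metadata and with arbitrary atomic instructions, provided that each
instruction names $O(1)$ words of $p^{o(1)}$ bits.
\end{abstract}

\section{Introduction}

A wait-free data structure that creates nodes can be no faster than the
allocator it calls. In the fixed-size allocation problem, $p$ asynchronous
processes share $m$ blocks. An \alloc{} hands an available block to its caller,
and a \myfree{} makes a block available again. Fast allocators set some blocks
aside, so they can only promise to work while at most $m-s$ blocks are in use.
We call $s$ the \emph{slack}.

Blelloch and Wei~\cite{bw} showed that both operations can run in constant
worst-case time with slack $\Theta(p^2)$. Their algorithm moves batches of
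blocks between private pools and a shared pool. A transfer takes $\Theta(p)$
steps, and each process holds enough blocks to last until its transfer is done.
This leaves open how much slack constant time really requires, and how much
better hardware instructions could help. We answer both questions up to a
factor of $\log^* p$ for deterministic algorithms.

\begin{result}[Fixed-size Allocate/Free]\label{res:upper}
For $p$ processes and $m$ blocks, there is a deterministic linearizable
implementation of \alloc{} and \myfree{} with
\begin{enumerate}
\item $O(1)$ worst-case time per operation,
\item slack $O(p\log^* p)$,
\item $O(m+p\log^2 p)$ words of metadata, and no accesses to the blocks themselves,
\item single-word read, write, CAS, and fetch-and-increment, where words of
$O(\log(m+p+N))$ bits suffice for executions with up to $N$ operations.
\end{enumerate}
The metadata includes precomputed tables that depend only on $p$. Their
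existence is shown by a probabilistic argument.
\end{result}

Result~\ref{res:upper} lowers the slack per process from $\Theta(p)$ to
$O(\log^* p)$. It does not improve on~\cite{bw} in every respect. That algorithm
needs no fetch-and-increment, no growing counters, and no metadata per block,
and its constants are much smaller. Our second result shows that granting the
allocator even more power cannot save more than the remaining $\log^* p$ factor.

\begin{result}[Lower Bound]\label{res:lower}
Fix a constant $c$. Suppose that in one step a process may name up to $c$ words
of $w$ bits and apply any atomic read-modify-write operation to them. Consider a
deterministic linearizable allocator with slack $s\le m-p/2$, any amount of
metadata, and at most $t\ge1$ steps per operation. Then
\[
  p\;\le\;(2t)^{O(t)}\,(s+w^t).
\]
In particular, if $t=O(1)$ and $w=p^{o(1)}$, then $s=\Omega(p)$.
\end{result}

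Result~\ref{res:lower} covers fetch-and-add, swap, DCAS, and memory-to-memory
move. Its proof uses an execution with at most $m+p$ operations. So the two
results meet in the usual setting of $\Theta(\log p)$-bit words and executions
of polynomial length, with, say, $m=p^2$. There, for every instruction set of
the above kind that includes the four instructions of Result~\ref{res:upper},
the optimal slack for constant time is between $\Omega(p)$ and $O(p\log^* p)$.

Our algorithm starts from a simple idea. If an array is filled with blocks, a
process can obtain one in constant time by drawing an index with
fetch-and-increment. The difficulty is refilling the array, because a process
that stalls during a refill leaves a hole. Removing every hole takes too long.
However, we show that $O(h^6p)$ work removes all but a $2^{-h}$ fraction of
them. We therefore use a sequence of arrays, and send a process that finds a
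hole to the next one. That array receives exponentially fewer requests, so it
can afford an exponentially larger $h$. After $O(\log^* p)$ arrays there are no
holes at all. A private pool of $O(\log^* p)$ blocks hides the time spent moving
along the sequence.

For the lower bound, we stall processes at random so that many \myfree{}s and
then many \alloc{}s finish, while the two groups have very few words in common.
Those words cannot tell the second group which blocks were freed, so most of the
blocks it returns must come from the slack.

Section~\ref{sec:model} gives the model and Section~\ref{sec:related} discusses
earlier work. We prove Result~\ref{res:upper} in Section~\ref{sec:alloc} and
Result~\ref{res:lower} in Section~\ref{sec:lower}.

\section{Model}\label{sec:model}

There are $p\ge2$ processes, which communicate through shared $w$-bit words and
may be delayed or crash at any point. The instruction \var{CAS}$(x,a,b)$
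replaces the contents of $x$ by $b$ if they equal $a$, and reports whether it
did so. The instruction \var{FAI}$(x)$ adds one to $x$ and returns the old
value, which we call a \emph{ticket}. Logarithms are to base two.

The user may free a block only if it was returned by \alloc{} and has not been
passed to \myfree{} since. The \emph{load} at a given moment is the number of
\alloc{}s that have been invoked minus the number of \myfree{}s that have
returned. An allocator has \emph{slack} $s$ if, in every execution whose load
never exceeds $m-s$, it meets its time bound, is linearizable, and never answers
an \alloc{} without a block. Counting pending operations toward the load favors
the allocator, so it strengthens the lower bound. Not counting them would add at
most $p$ to the upper bound.

In the upper bound, time counts both shared and local instructions, and
arithmetic on words takes constant time. Initialization is not counted. In the
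lower bound, only steps on shared memory are counted. The words accessed by a
step are determined by the local state of the process before the step.

\section{Related Work}\label{sec:related}

\subsection{Concurrent Allocation}

Hoard~\cite{hoard} and Michael's lock-free allocator~\cite{michael} combine
per-process heaps with shared ones, but do not bound the time of an operation.
Aghazadeh and Woelfel~\cite{aw} obtain constant time with a polynomial factor in
space. To our knowledge, the $\Theta(p^2)$ bound of Blelloch and Wei~\cite{bw} is
the best published slack for constant worst-case time. We borrow their use of
private pools, and their method of running slow procedures a few steps at a
time inside user operations. Allocation is also close to long-lived renaming.
For that problem Moir and Anderson~\cite{ma} obtain logarithmic time from
read-modify-write instructions, and Alistarh et al.~\cite{level} give a fast
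randomized algorithm.

\subsection{Shared Pools and Write-All}

Our shared pool is a circular array indexed by tickets, a design that goes back
to Gottlieb, Lubachevsky and Rudolph~\cite{glr} and underlies many fast
queues~\cite{lcrq,wcq}. These queues do not have constant worst-case time.
Naderibeni and Ruppert~\cite{nr} give a wait-free queue with polylogarithmic
time. Like us, they assume that the number of operations fits in $O(1)$ words.

Refilling an array is an instance of the Write-All problem of Kanellakis and
Shvartsman~\cite{ks}. Trees that record progress are a standard tool for
it~\cite{ks,bkrs}, and Chlebus and Kowalski~\cite{ck} used expanding graphs to
solve it deterministically with $p\log^{O(1)}p$ work. Section~\ref{sec:sweeps}
uses both ideas. What we need is a reusable version whose cost per cell depends
only on the fraction of cells it may miss. Retrying a CAS a constant number of
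times follows Afek, Dauber and Touitou~\cite{adt}. Stages whose sizes shrink
like a tower are familiar from randomized parallel algorithms~\cite{gmv}.

\subsection{Lower Bounds}

Jayanti's logarithmic bound for shared objects~\cite{jayanti} applies to a fixed
set of instructions that excludes fetch-and-add. Ellen, Hendler and
Shavit~\cite{ehs} allow arbitrary instructions but also charge for contention.
Some limit on word size is necessary in Result~\ref{res:lower}, since with large
enough words any object can be implemented in $O(1)$ shared steps~\cite{fk}. Our
proof separates words of high and low contention in each round, as in lower
bounds for mutual exclusion~\cite{ak}. Its random choice of words resembles cell
sampling~\cite{ptw}.

\section{Wait-free Allocation with Small Slack}\label{sec:alloc}

We treat the two operations symmetrically. A \emph{token} is either a block or
the value \var{NIL}. The allocator has two independent \emph{sides}, which run
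the same code and are connected by one shared pool. On the allocating side,
blocks are \emph{fresh} and \var{NIL} is \emph{spent}. On the freeing side,
\var{NIL} is fresh and blocks are spent. Each side offers an operation
\var{exchange} that takes a spent token and returns a fresh one. Thus \alloc{}
is \var{exchange(NIL)} on the first side, and \myfree$(b)$ is
\var{exchange}$(b)$ on the second.

Inside the allocator, tokens move only by atomic swaps between two locations, at
least one of which is private. Each block is therefore always in exactly one
place, and cannot be returned twice unless it is passed to \myfree{} in between.
We can then linearize each \alloc{} at its response and each \myfree{} at its
invocation. What has to be proved is that \var{exchange} always has a fresh
token to return.

Section~\ref{sec:shared} describes the shared pool. Sections~\ref{sec:sweeps}
and~\ref{sec:levels} build the arrays that are refilled from it, and
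Section~\ref{sec:private} connects these arrays to the private pools.

\subsection{Shared Pool}\label{sec:shared}

The shared pool has a parameter $L\ge4p$ and consists of an array of $R=2m+4L$
slots and two counters. It initially holds some $m'\le m$ blocks in slots
$0,\dots,m'-1$ and \var{NIL} elsewhere, with $\head=0$ and $\tail=m'$. We regard
these blocks as having been stored by \var{put}s that ran one after another.

On each side, every process has a private token called \var{hand}. When it is
spent, the process attempts to make it fresh by calling \var{get} on the
allocating side or \var{put} on the freeing side (Figure~\ref{fig:pool}). The
attempt \emph{fails} if \var{hand} is still spent afterwards.

\begin{figure}[ht]
\begin{lstlisting}
void get() {
  j = FAI(head) mod R;  b = slot[j];
  if (b != NIL && CAS(slot[j], b, NIL)) hand = b; }

void put() {
  b = hand;  u = FAI(tail);  j = u mod R;
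  if (!CAS(slot[j], NIL, b)) return;
  hand = NIL;
  if (head > u && CAS(slot[j], b, NIL)) hand = b; }  // take it back
\end{lstlisting}
\caption{Attempts on the Shared Pool}\label{fig:pool}
\end{figure}

\begin{lemma}\label{lem:pool}
Suppose that the array always holds at least $L+p$ blocks. Then among any $L$
attempts of the same kind with consecutive tickets, at most $3p$ fail.
\end{lemma}

\begin{proof}
We first show that $\tail-\head\ge L$ at all times. Consider a block in the
array, and let $u$ be the ticket of the \var{put} that most recently stored it.
If $u<\head$, then \var{put} $u$ or \var{get} $u$ is still running. To see this,
suppose both have returned. If the \var{put} saw $\head>u$, its last CAS would
have removed the block. Otherwise the \var{get} drew its ticket after the block
was stored, and would have removed it. Different blocks have different tickets
$u<\tail$, so the array holds at most $\max(\tail-\head,0)+p$ blocks. This gives
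$\tail-\head\ge L$.

Next, assume that $\tail-\head\le R-L$ has held so far. Then the two counters
are at cyclic distance at least $L$ modulo $R$. The attempts on any one slot
draw their tickets in the order \var{put} $u$, \var{get} $u$, \var{put} $u+R$,
\var{get} $u+R$, and so on. Say that a ticket \emph{collides} with process $q$
if, when it is drawn, $q$ is still running an earlier attempt on the same slot.

Let $u<u'$ be tickets of the same kind that both collide with $q$. If the same
attempt of $q$ is involved, then $u'\equiv u\pmod R$. Otherwise $q$ drew a ticket
$v\equiv u'\pmod R$ between the draws of $u$ and $u'$. If $v$ is of the same kind,
then $u<v\le u'-R$. If $v$ is of the other kind, then at that moment the counter
that issues $u'$ was already past $u$, and was at cyclic distance at least $L$
from $v$. In every case $u'-u\ge L$. Hence at most $p$ of any $L$ consecutive
tickets of one kind collide.

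We can now check that the assumption persists. The \var{put}s with tickets in
$[\head,\tail)$ use distinct slots. Each one that has returned and did not
collide has left its slot occupied. So
\[
\tail-\head\le m+p+p\lceil R/L\rceil\le m+2p+R/4<R-L,
\]
and the assumption still holds after the next step.

Finally, consider an attempt together with its predecessor and successor on its
slot. If none of their tickets collides, then the predecessor and the attempt
each run alone on the slot. A \var{put} that runs alone leaves the slot occupied
and takes nothing back. A \var{get} that runs alone leaves the slot empty. So the
attempt succeeds. The same holds for a \var{put} with no predecessor, whose slot
starts empty. Predecessors of consecutive tickets are consecutive, and so are
successors. This gives at most $3p$ failures.
\end{proof}

\subsection{Sweeps}\label{sec:sweeps}

Let $n$ be the power of two with $16p\le n<32p$, and let $1\le h\le\log n$ be an
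integer. We want to perform almost all of $n$ \emph{tasks}, over and over. A
counter \var{work}, initially $0$, divides time into \emph{sweeps} of $Q$
tickets each. The function \var{sweep()} returns $\lfloor\var{work}/Q\rfloor$,
and sweep $e$ is the interval during which this value is $e$.

A \emph{visit} begins by drawing a ticket $u$ from \var{work}, and has
\emph{number} $e=\lfloor u/Q\rfloor$. It may perform a task $x$ by calling
\var{serve}$(x,e)$, a constant-time procedure given in the next subsection. Task
$x$ is \emph{served} in sweep $e$ if such a call begins and ends within that
sweep.

\begin{lemma}\label{lem:sweep}
Visits can be implemented in $O(h^3)$ time each, with $O(h^2n)$ space and
$n\le Q=O(h^3n)$, so that fewer than $n/2^h$ tasks go unserved in each completed
sweep.
\end{lemma}

\begin{proof}
\emph{Trees.} Let $k=h+3$. For each \emph{scale} $j=1,\dots,h$, let $M_j=n/2^j$,
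and fix $k$ partitions of the tasks into $M_j$ numbered parts of equal size.
Scale $j$ has $M_j$ balanced binary trees. Tree $a$ has one leaf for each task in
part $a$ of each partition. Every task thus has $k$ leaves at each scale, and
every path from a leaf to a root has at most $d=O(h)$ nodes. We choose the
partitions so that
\begin{equation}\label{eq:disperse}
\text{any $M_j$ tasks have leaves in more than $M_j/2$ trees of scale $j$.}
\end{equation}
This is trivial if $M_j=1$. For $M=M_j\ge2$, choose the partitions independently
at random. The probability that $M$ given tasks have all their leaves in $M/2$
given trees is at most $2^{-kM}$. There are at most $(3\cdot2^j)^M2^M$ such
choices of tasks and trees, so \eqref{eq:disperse} fails with probability at
most $(3/4)^M<1$.

\emph{Marks.} Each node $v$ stores an integer, initially $0$. For a visit with
number $e$, the node is \emph{marked} if this integer exceeds $e$. The visit
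marks $v$ as follows.
\begin{lstlisting}
repeat 2 times {
  a = v;
  if (a > e || sweep() != e) return;
  CAS(v, a, e+1); }
\end{lstlisting}
Stored values only increase, and no node is marked for $e$ when sweep $e$ begins.
A visit with a smaller number reads the expected value of its CAS before sweep
$e$ begins. It can therefore cause only the first change to $v$ in sweep $e$. If
both iterations above reach their CAS, then $v$ changes at least twice. So a call
that lies within sweep $e$ leaves $v$ marked. From now on we consider a single
sweep $e$ and the events within it.

\emph{Visits.} Let $Q=8hkdn$. Divide the sweep into $h$ \emph{stages}, and each
stage into $8kd$ \emph{phases} of $n$ tickets. A visit whose ticket $u$ is in
stage $j$ goes to tree $u\bmod M_j$ of scale $j$. It returns if the root is
marked. Otherwise it moves down through unmarked children until it reaches a
node with no unmarked child. If that node is internal, the visit marks it.

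If the node is a leaf of task $x$, the visit calls \var{serve}$(x,e)$. It then
\emph{climbs} from every leaf of $x$, taking the scales in the order
$h,h-1,\dots,1$. A climb goes through each node from the leaf to the root, and
marks the node if all its children are marked. In particular it marks the leaf.
A visit takes $O(hkd)=O(h^3)$ time, and the trees take $O(hkn)$ space.

A node is marked only if all leaves below it are marked. Conversely, a node $v$
is marked once every leaf below it has a climb that has finished with $v$. This
follows by induction on height, because the last of these climbs to leave a
child of $v$ finds all children of $v$ marked.

\emph{Progress.} We show by induction that at the end of stage $j$, fewer than
$M_j$ tasks have no marked leaf at scale $j$. At the start of stage $j$, all but
at most $2M_j$ tasks have had all their climbs at scale $j$ completed. For $j=1$
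this holds because $2M_1=n$. For $j>1$ it follows from the induction hypothesis
and the order of the scales. So at most $2M_jkd$ nodes of scale $j$ are unmarked.

Suppose the claim fails for $j$. By \eqref{eq:disperse}, more than $M_j/2$ trees
have an unmarked root throughout the stage. A phase sends $2^j$ visits to each
tree, and at most $p$ visits are unfinished when it ends. So all but at most
$p/2^j\le M_j/4$ trees receive a visit that lies within the phase. During such a
visit to a tree with an unmarked root, some node of the tree goes from unmarked
to marked. Each phase therefore marks more than $M_j/4$ nodes of scale $j$, and
the stage marks more than $2M_jkd$. This is a contradiction.

A task with a marked leaf has been served, so the case $j=h$ proves the lemma.
\end{proof}

\subsection{Levels}\label{sec:levels}

A \emph{level} with parameter $h$ has its own copy of the structure in
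Lemma~\ref{lem:sweep}. It also has a counter \var{next}, a \emph{box} for each
process, and three arrays of $W=n-p$ \emph{cells}. A box holds a token, and a
cell holds a token and a stamp. Initially all tokens are fresh, and all stamps
and \var{next} are $0$.

During sweep $e$, processes take tokens from array $e\bmod3$ by calling
\var{try}. The $n$ tasks of the sweep are to refill the cells of the next array
and the $p$ boxes. The boxes are for processes that are delayed for so long that
their cell is reused. Figure~\ref{fig:level} gives the code, where
$\var{me}\in\{0,\dots,p-1\}$ is the caller. Section~\ref{sec:private} ensures
that \var{hand} is fresh whenever \var{serve} performs a CAS.

\begin{figure}[ht]
\begin{lstlisting}
void serve(x, e) {
  if (x >= W) {
    z = box[x-W];
    if (!fresh(z) && CAS(box[x-W], z, hand)) hand = z;
    return; }
  repeat 3 times {
    (z, a) = cell[(e+1) mod 3][x];
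    if (a > e || sweep() != e) return;
    if (CAS(cell[(e+1) mod 3][x], (z, a), (hand, e+1))) {
      hand = z;  return; } } }

bool try(token &y) {                    // y is private and spent
  e = sweep();  x = FAI(next) mod W;
  (z, a) = cell[e mod 3][x];
  if (a == e && fresh(z) && CAS(cell[e mod 3][x], (z, e), (y, e))) {
    y = z;  return true; }
  z = box[me];
  if (fresh(z)) { box[me] = y;  y = z;  return true; }
  return false; }
\end{lstlisting}
\caption{One Level}\label{fig:level}
\end{figure}

Only its owner can change a box that holds a fresh token, so the plain write in
\var{try} is a valid swap. The \emph{number} of a call to \var{try} is the value
$e$ that it reads.

\begin{lemma}\label{lem:level}
Suppose that at most $W$ tickets are drawn from \var{next} during any two
consecutive sweeps. Then for each $e$, at most $2n/2^h$ calls to \var{try} with
number $e$ fail. If $h=\log n$, no call fails.
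\end{lemma}

\begin{proof}
A cell changes in two ways. A \var{serve} stores a fresh token and raises the
stamp. A \var{try} replaces a fresh token by a spent one and keeps the stamp. So
the contents of a cell never repeat. As with marks, a \var{serve} from an earlier
sweep can cause only the first change to a cell in the current sweep. Also, two
consecutive changes cannot both be due to \var{try}. Hence one of the first three
changes in a sweep is due to a \var{serve} of that sweep. Each failed CAS in
\var{serve} witnesses a change, so a cell that is served in sweep $e-1$ receives
stamp $e$. It still holds a fresh token when sweep $e$ begins, because no
\var{try} has number $e$ before then. For $e=0$, every cell starts in this state.

Consider a failed call with number $e$. Call it \emph{timely} if its last access
to its cell comes before sweep $e+2$ begins, and \emph{late} otherwise.

Until sweep $e+2$ begins, a cell of array $e\bmod 3$ with stamp $e$ can be
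changed only by a \var{try} with number $e$. By assumption, all such calls that
have drawn a ticket by then use different cells. So a timely call fails only if
its cell went unserved in sweep $e-1$, and different timely calls have different
cells.

A late call is running throughout sweep $e+1$, and reads its box afterwards. If
the box was served in that sweep, then it held a fresh token at some moment
during the \var{serve}. This is true even if the CAS failed, since a spent box
can only change by becoming fresh. The box then stays fresh until the call reads
it. So a late call fails only if its box went unserved in sweep $e+1$. Different
late calls with number $e$ belong to different processes.

By Lemma~\ref{lem:sweep}, there are fewer than $n/2^h$ failures of each type.
When $h=\log n$, this means that there are none.
\end{proof}

\subsection{Private Pools}\label{sec:private}

Each side has levels $1,\dots,\ell$ with parameters $h_1<\dots<h_\ell=\log n$,
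chosen below. On each side, a process has a private pool of $\ell+1$ tokens,
kept as a stack of fresh tokens and a stack of spent ones. These tokens and
\var{hand} are initially fresh. The process also has a stack \var{todo} of level
indices, initially empty.

For each level, the process has a \emph{worker}, which is a suspended procedure
that performs visits on that level forever. A \emph{worker step} is one
instruction, except that a CAS in \var{serve} forms a single step together with
reading and updating \var{hand}. The $r$-th worker step of the process goes to
level $\min(i,\ell)$, where $2^{i-1}$ is the largest power of two dividing $r$.
This schedule can be read from a table of size $2^\ell$. It gives level $i$ at
least one of every $2^i$ consecutive worker steps. Figure~\ref{fig:exchange}
shows \var{exchange}, in which $K$ is a constant.

\begin{figure}[ht]
\begin{lstlisting}
token exchange(token y) {
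  swap y with a fresh token of the private pool;
  repeat 2 times
    if (the private pool has a spent token z) {
      i = todo.is_empty() ? 1 : todo.pop();
      if (!level[i].try(z)) { todo.push(i+1);  todo.push(i+1); } }
  repeat K times {                      // each iteration is a "turn"
    if (fresh(hand)) run the next worker step;
    else call get() or put(), according to the side; }
  return y; }
\end{lstlisting}
\caption{Allocate and Free}\label{fig:exchange}
\end{figure}

We now fix the parameters. At most $2Q+p$ visits overlap two consecutive sweeps
of a level. So there is an absolute integer constant $A\ge1$ such that two
consecutive sweeps of a level with parameter $h$ contain at most $Ah^6p$ steps
of that level's workers. Let $H$ be an integer constant such that
$2^{H/2}\ge2^8A$ and $\lfloor2^{x/12}\rfloor\ge2x$ for all $x\ge H$. Set
\[
h_1=\min(H,\log n),\qquad
h_i=\min\bigl(\lfloor 2^{h_{i-1}/12}\rfloor,\log n\bigr),
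\]
and let $\ell$ be the first index with $h_\ell=\log n$. Then $\ell=O(\log^*p)$.
Finally, let
\[
G_i=2^{i+3}Ah_i^6,\qquad K=2G_1,\qquad L=3pK.
\]
Note that $32\le K=O(1)$. For $2\le i\le\ell$ we have $h_{i-1}\ge H+2(i-2)$. Both
$2^{i+6}A$ and $h_i^6$ are therefore at most $2^{h_{i-1}/2}$, and so
\begin{equation}\label{eq:param}
K\le G_i\qquad\text{and}\qquad 8G_i\le2^{h_{i-1}}.
\end{equation}

\begin{lemma}\label{lem:top}
If the shared pool always holds at least $L+p$ blocks, then no \var{try} on
level $\ell$ fails.
\end{lemma}

\begin{proof}
Consider the execution up to the first such failure on either side, if there is
one, and fix a side. Each \var{todo} stack is nondecreasing from bottom to top,
and contains each index at most twice.

Cut the execution into \emph{periods}, each containing $2p$ invocations of
\var{exchange} on this side. At most $3p$ calls overlap a period, so at most $L$
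turns do. All attempts of one kind on the shared pool come from this side. By
Lemma~\ref{lem:pool}, at most $3p$ of those that draw a ticket in the period
fail.

At least $p$ calls lie entirely inside a complete period. Suppose that the calls
inside it perform $X$ worker steps. A process performs a worker step between any
two of its successful attempts, so these calls make at most $X+p$ successful
attempts. Counting their turns gives $pK\le X+(X+p)+3p$, and hence $X\ge Kp/4$.
It follows that $\nu$ consecutive complete periods contain at least
$\nu Kp/2^{i+2}-p$ worker steps of level $i$.

Let $I$ be the union of two consecutive sweeps of level $i$, cut short if the
execution ends. Let $\nu$ be the number of complete periods inside $I$. Then
$\nu Kp/2^{i+2}-p\le Ah_i^6p$, so
\[
\nu\le G_i/K.
\]
We show by induction on $i$ that at most $W$ tickets are drawn from \var{next} on
level $i$ during $I$. Lemma~\ref{lem:level} for level $\ell$ then completes the
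proof.

For $i=1$ we have $\nu=0$. So $I$ overlaps at most two periods, and at most
$12p\le W$ calls to \var{try}.

For $i\ge2$, the interval overlaps at most $\nu+2$ periods. By \eqref{eq:param},
it overlaps at most $3pK(\nu+2)\le9pG_i$ turns. A complete sweep takes at least
$n\ge16p$ turns, so $I$ overlaps at most $9G_i/16+2\le G_i$ sweeps of level
$i-1$. By induction, Lemma~\ref{lem:level} applies to that level. Allowing for
$p$ calls that began before $I$, the number of failures on level $i-1$ that push
an index during $I$ is at most
\[
p+G_i\cdot 2n/2^{h_{i-1}}\le p+n/4.
\]
Each ticket on level $i$ uses up one entry $i$ of a \var{todo} stack. When $I$
begins, at most $2p$ such entries are on the stacks, and at most $p$ have been
popped without yet drawing a ticket. The number of tickets drawn during $I$ is
therefore at most
\[
3p+2(p+n/4)=5p+n/2\le n-p=W.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Result~\ref{res:upper}]
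One side holds at most $\ell(3W+p)+p(\ell+3)\le4\ell n$ tokens, counting the
arguments of running calls. Let
\[
s=8\ell n+L+p=O(p\log^*p).
\]
We may assume $m\ge s$, since otherwise nothing is required. Initially we fill
the allocating side with blocks and the freeing side with \var{NIL}, and place
the remaining blocks in the shared pool. The user never holds more than $m-s$
blocks, so the shared pool always holds at least $L+p$. By Lemma~\ref{lem:top},
all indices on \var{todo} are at most $\ell$, and hence $|\var{todo}|\le2\ell$.

Let $\sigma$ be the number of spent tokens in a private pool. We claim that
$2\sigma\le|\var{todo}|$ between calls to \var{exchange}. The first line of a
call raises $2\sigma-|\var{todo}|$ by $2$. A successful \var{try} lowers $\sigma$
by one and removes at most one stack entry. A failed \var{try} makes the stack
grow. Either way, $2\sigma-|\var{todo}|$ drops by at least $1$. A \var{try} is
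skipped only if $\sigma=0$, so the claim follows. Thus $\sigma\le\ell$ when a
call begins, and the private pool has a fresh token to return.

A call performs at most two \var{try}s and $K$ turns, which takes $O(1)$ time.
The metadata takes $O(R+n\sum_i h_i^2)=O(m+p\log^2p)$ words. After $N$
operations every counter, mark and stamp is $O(m+N)$, which gives the bound on
word size.
\end{proof}

\section{Lower Bound}\label{sec:lower}

We now prove Result~\ref{res:lower}. The notation of this section is independent
of Section~\ref{sec:alloc}. We use McDiarmid's inequality~\cite{mcd}: if $f$ is a
function of independent random variables, and changing the $x$-th variable
changes $f$ by at most $d_x$, then
$\Pr[f\le \mathbb{E}f-a]\le\exp(-2a^2/\sum_x d_x^2)$ for all $a>0$.

Let $q=\lfloor p/2\rfloor$. Choose $q$ processes to be \emph{producers} and $q$
others to be \emph{consumers}. The producers allocate $m-s$ blocks one at a time,
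each taking at least one. Let $b_i$ be a block held by producer $i$, and let $C$
be the resulting configuration. Exactly $s$ blocks are available in $C$. Define
\[
\gamma=\frac1{4t},\qquad \rho=(\gamma/2)^c,\qquad \alpha=\frac{\gamma^{ct}}4,
\qquad k=\lceil\alpha q\rceil,\qquad
\lambda=\Bigl\lceil\log\frac{t+2}{\alpha}\Bigr\rceil .
\]
Also let $B_0=\lambda$, and for $j=1,\dots,t$ define the integers
\[
g_j=2cB_{j-1}/\rho^2,\qquad B_j=B_{j-1}+cwg_j .
\]

Each process will run at most one more operation, of at most $t$ steps, so only
finitely many words are relevant. Give each such word $2t$ independent coins,
each showing heads with probability $\gamma$. Independently, choose a uniformly
random subset $S$ of the producers.

\subsection{Scheduling the Producers}

Each producer $i\in S$ invokes \myfree$(b_i)$. We run $t$ rounds. In round $j$,
we consider in a fixed order the members of $S$ that have neither finished nor
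been stopped. Such a producer takes its next step if coin $j$ of every word it
names shows heads. Otherwise it is stopped forever.

The words that a producer names in round $j$ depend only on $S$ and the coins of
earlier rounds. So each producer completes a \myfree{} with probability at least
$\gamma^{ct}/2=2\alpha$. If $F\le q$ is the number that do, then
$\mathbb{E}F\ge2\alpha q$, and therefore
\begin{equation}\label{eq:F}
\Pr[F\ge k]\ge\alpha .
\end{equation}

Call a word \emph{clean} if its first $t$ coins all show tails. No producer
accesses a clean word in these rounds. For $1\le j\le t$, let $y_{x,j}=1$ if word
$x$ is clean and its coin $t+j$ shows heads, and let $y_{x,j}=0$ otherwise.

\begin{lemma}\label{lem:coins}
Conditioned on all the values $y_{x,i}$ with $i<j$, the variables $y_{x,j}$ are
independent, and each equals $1$ with probability at least $\gamma/2$.
\end{lemma}

\begin{proof}
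Different words have independent coins, so it suffices to consider one word $x$.
If an earlier $y_{x,i}$ equals $1$, then $x$ is clean and the probability is
$\gamma$. Otherwise, consider the event that coin $t+j$ shows heads and all
earlier coins of $x$ show tails. It implies both the condition and $y_{x,j}=1$.
Its probability is at least $\gamma(1-2t\gamma)=\gamma/2$.
\end{proof}

The lemma explains why we use a second set of coins. If consumers were stopped
only at words that are not clean, the others could notice and head for those same
words. Stopping consumers at most clean words as well hides this information.

\subsection{Scheduling the Consumers}

Next, $k$ fixed consumers each invoke \alloc{}, and we run $t$ more rounds. Let
$a_j$ be the number of them that have not been stopped after round $j$, including
those that have finished. Thus $a_0=k$. A word is \emph{popular} in round $j$ if
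it is named by the next steps of more than $a_{j-1}/g_j$ consumers that have
neither finished nor been stopped. At most $cg_j$ words are popular. In a fixed
order, each such consumer takes its step if every word $x$ that it names is
popular or has $y_{x,j}=1$. Otherwise it is stopped forever. We call the result
the \emph{real execution}.

We compare it with simulations that do not depend on $S$. An \emph{advice} is a
sequence $z=(z_1,\dots,z_t)$, where $z_j$ lists $cg_j$ values of $w$ bits. The
\emph{simulation} with advice $z$ starts from $C$ and omits the producers. It
runs the consumers by the same rule, except that at the start of round $j$ it
overwrites the popular words, in address order, with values from $z_j$. If this
makes the behavior of a consumer undefined, we treat that consumer as finished
with no output. The simulation depends only on $y$ and $z$. There are
$2^{B_j-\lambda}$ choices of $(z_1,\dots,z_j)$.

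\begin{lemma}\label{lem:advice}
For every choice of $S$ and the coins, there is an advice whose simulation gives
each consumer the same steps and responses as the real execution.
\end{lemma}

\begin{proof}
Let $z_j$ list the real contents of the popular words at the start of round $j$,
padded arbitrarily. Before round $1$, the two runs agree on the consumers' states
and on all clean words. Suppose they still do before round $j$, and have stopped
the same consumers. Then they have the same popular words, and agree on them once
$z_j$ is written. They stop the same consumers in round $j$. All steps taken in
that round access only clean or popular words, so the agreement is preserved.
\end{proof}

\begin{lemma}\label{lem:union}
With probability at least $1-(t+1)2^{-\lambda}$, the following hold in the
simulation of every advice.
\begin{enumerate}
\item $a_t\ge(\rho/2)^tk$.
\item If the set $T=\{i: \text{some consumer returns } b_i\}$ is contained in
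$S$, then $|T|<B_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j$ and $z_1,\dots,z_{j-1}$, and condition on the values $y_{x,i}$ with
$i<j$. This determines $a=a_{j-1}$ and the words named in round $j$. The number
$a_j$ is now a function of the variables $y_{x,j}$ for words $x$ that are not
popular. By Lemma~\ref{lem:coins}, these are independent and
$\mathbb{E}a_j\ge\rho a$.

Changing $y_{x,j}$ changes $a_j$ by at most the number $d_x$ of consumers that
name $x$. We have $d_x\le a/g_j$ and $\sum_x d_x\le ca$, so
$\sum_x d_x^2\le ca^2/g_j$. If this sum is zero then $a_j=a$. Otherwise
McDiarmid's inequality gives
\[
\Pr[a_j<\rho a/2]\le\exp\bigl(-\rho^2g_j/(2c)\bigr)\le2^{-B_{j-1}}.
\]
Sum over the $2^{B_{j-1}-\lambda}$ choices of $z_1,\dots,z_{j-1}$ and over $j$.
The first statement fails with probability at most $t2^{-\lambda}$.

For the second, fix $y$ and $z$. This determines $T$. Since $S$ is independent
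of $y$, we have $\Pr[T\subseteq S]=2^{-|T|}$. There are $2^{B_t-\lambda}$ advices,
so the second statement fails with probability at most $2^{-\lambda}$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:lower}]
We have $(t+1)2^{-\lambda}<\alpha$. By \eqref{eq:F}, we can fix $S$ and the coins
so that $F\ge k$ and both statements of Lemma~\ref{lem:union} hold. In the real
execution, at least $k$ \myfree{}s return before the $k$ \alloc{}s are invoked.
The load thus never exceeds $m-s$, and the allocator must behave correctly.

By Lemma~\ref{lem:advice}, both statements apply to the real execution. At least
$(\rho/2)^tk$ consumers are never stopped, and so they finish. By
linearizability they return distinct blocks. Each of these either was available
in $C$, or is $b_i$ for some $i\in S$. At most $s$ are of the first kind, and
fewer than $B_t$ are of the second. Therefore
\[
(\rho/2)^t\,\alpha\,\lfloor p/2\rfloor\;\le\;s+B_t
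\;=\;s+\lambda\,(1+2c^2w/\rho^2)^t .
\]
For fixed $c$, the quantities $(2/\rho)^t$, $1/\alpha$ and $\lambda$ are all at
most $(2t)^{O(t)}$. This gives $p\le(2t)^{O(t)}(s+w^t)$.
\end{proof}

\section{Conclusion}

With CAS, fetch-and-increment, counters that do not overflow, and
$O(m+p\log^2p)$ words of metadata, slack $O(p\log^*p)$ is enough for
constant-time allocation. No deterministic allocator covered by
Result~\ref{res:lower} can run in constant time with slack $o(p)$ on words of
$p^{o(1)}$ bits. We have not closed the remaining gap of $\log^*p$. It also
remains open whether our slack can be reached with bounded counters and with
metadata whose size does not depend on $m$.

\end{document}
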